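# Coherent Hierarchies and Types for Conditional Probability Systems with Uncountably Many Conditioning Events

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether every coherent hierarchy of conditional beliefs is a type, for two players and a standard Borel parameter space, when the family of conditioning events may be uncountable. The answer is positive if there are fewer than $\theta$ conditioning events, where $\theta$ is the least cardinal at which Martin's axiom fails for measure algebras. There is a counterexample with $\theta$ events on a countable space. The answer is positive for every family closed under countable unions, hence for complete conditional probability systems, but not for every algebra. Finally, for the conditioning propositions of Guarino's logic over a countably infinite set of primitive propositions, the answer is independent of ZFC, provided that an inaccessible cardinal is consistent.

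## 1 Introduction

Interactive beliefs can be described in two ways. One can list what a player believes about a parameter, what she believes about the parameter and her opponent's beliefs, and so on. Or one can follow Harsanyi (1967) and assign her a type. Every type induces a coherent hierarchy. The converse holds on compact parameter spaces (Mertens and Zamir 1985) and on Polish ones (Brandenburger and Dekel 1993). Heifetz and Samet (1999) showed that it can fail on a parameter space built from nonmeasurable sets. This is why the topology-free terminal structure of Heifetz and Samet (1998) consists of the hierarchies induced by types, rather than of all coherent hierarchies.

For conditional probability systems, Battigalli and Siniscalchi (1999) proved the converse for a Polish space with countably many clopen conditioning events. De Vito (2023) extended it to Souslin spaces with countably many Borel conditioning events. Guarino (2017) carried the topology-free construction over to conditional beliefs. He too assumes countably many conditioning events, but observes that his terminal structure does not need this assumption. Moreover, his logic conditions on all nonempty consistent sets of literals, and these are uncountably many as soon as there are infinitely many primitive propositions.

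Thus there is a second possible source of a gap between hierarchies and types: the parameter space may be perfectly regular while the family of conditioning events is large. To the best of our knowledge this has not been investigated. Fixing a standard Borel parameter space, we ask:

1. How many conditioning events does it take to produce a coherent hierarchy that is not a type?
2. Is there such a hierarchy if players condition on all nonempty events, as in Myerson (1986)?
3. Is there such a hierarchy for Guarino's conditioning propositions, over a countably infinite set of primitive propositions?

The answer to (1) is exactly the cardinal $\theta$ of Definition 4.1 (Theorem 4.2). The counterexample lives on a countable discrete space, so countability of the family is the only assumption of Battigalli and Siniscalchi that it violates. A version with continuum many events is explicit and uses no nonmeasurable set. The answer to (2) is negative, because closure under countable unions rules out such hierarchies (Theorem 5.1). The answer to (3) is positive in Gödel's constructible universe and negative in Solovay's model of ZFC (Theorem 6.1). Here the parameter space is the Cantor space and all conditioning events are compact.

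We draw on several earlier ideas. Lemma 3.6 adapts the use that Heifetz and Samet (1999) make of the example of Andersen and Jessen (1948). The cardinal $\theta$ is known from the measure-compactness of $\mathbb R^\kappa$ (Fremlin, 533J), and Lemmas 4.3 and 4.4 are forms of arguments from that theory. Section 5.1 uses the ordering of events by size behind the representation of countably additive conditional probabilities (Spohn 1986; see Halpern 2010). Zoble (2025) finds set-theoretic phenomena in a different question of epistemic game theory, namely the characterization of rationalizability.

### 1.1 A Caveat on Terminology

*Coherent* always includes coherency of all the beliefs that a hierarchy refers to. A hierarchy *is a type* if it is induced in some type structure, with no restriction on the measurable type spaces. We work with two players, and in ZFC unless a further hypothesis is stated.

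### 1.2 Synopsis

Section 2 fixes the notation. Section 3 introduces type structures, hierarchies, and three lemmas used throughout. Sections 4, 5, and 6 answer questions (1), (2), and (3), respectively.

## 2 Preliminaries

Let $\mathbb N:=\{0,1,\dots\}$. Measures are countably additive. Products and subsets of measurable spaces carry the product and trace $\sigma$-algebras. If a set $A$ has outer measure one for a probability $P$, the *trace* of $P$ on $A$ is the probability $E\cap A\mapsto P(E)$. We write $f_*\mu$ for an image measure, and $\mu|_A$ for the measure $\mu(\,\cdot\cap A)$.

Throughout, $S$ is a standard Borel space and $\mathcal B$ is a nonempty family of nonempty Borel subsets of $S$. When dealing with measures on $S\times Y$, we identify $A\subseteq S$ with $A\times Y$.

**Definition 2.1 (Conditional Probability System).** A *CPS* on $S\times Y$ is a family $\mu=(\mu_B)_{B\in\mathcal B}$ of probabilities on $S\times Y$ such that $\mu_B(B)=1$ and the chain rule holds:
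$$\mu_{B'}|_B=\mu_{B'}(B)\,\mu_B\qquad\text{whenever }B\subseteq B'.$$
The set $\Delta^{\mathcal B}(S\times Y)$ of CPSs carries the $\sigma$-algebra generated by the maps $\mu\mapsto\mu_B(E)$. A measurable $f:Y\to Y'$ induces the measurable map $\widehat f(\mu):=((\mathrm{Id}_S\times f)_*\mu_B)_B$.

**Lemma 2.2.** Let $B,B'\in\mathcal B$.

(a) If $\mu$ is a CPS, $B\subseteq B'$, and $\mu_B(E)>0=\mu_{B'}(E)$ for some $E$, then $\mu_{B'}(B)=0$.

(b) If $\nu$ is a CPS on $S$, $\nu_B=\delta_s$, $s\in B'$, and $B\cap B'\in\mathcal B$, then $\nu_{B'}(B\setminus\{s\})=0$.

*Proof.* For (a), $0=\mu_{B'}(E\cap B)=\mu_{B'}(B)\mu_B(E)$. For (b), the chain rule gives $\nu_{B\cap B'}=\delta_s$, and then shows that $\nu_{B'}|_{B\cap B'}$ is a multiple of $\delta_s$. ∎

A *selection* is a choice of points $c(B)\in B\times Y$ such that $c(B)=c(B')$ whenever $B\subseteq B'$ and $c(B')\in B\times Y$. Every selection gives a CPS $(\delta_{c(B)})_B$, a point CPS in the terminology of Yang and Brandenburger (2026). Taking least elements in a well-ordering of $S$ gives a CPS on $S$, which we fix and denote by $\nu^\circ$.

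If $\nu$ is a CPS on $S$ and $\lambda$ is a probability on $Y$, then $\nu\otimes\lambda:=(\nu_B\otimes\lambda)_B$ is a CPS on $S\times Y$.

## 3 Type Structures

### 3.1 Types and Infinite Hierarchies

**Definition 3.1 (Type Structure).** A *type structure* consists of measurable spaces $T_1,T_2$ and measurable belief functions $m_j:T_j\to\Delta^{\mathcal B}(S\times T_{-j})$.

Guarino's formulation also records each player's certainty of her own type. One passes between the two formulations by taking a marginal, or a product with a Dirac measure.

**Definition 3.2 (Coherent Hierarchies).** Let $H^0$ be a singleton and $H^{n+1}:=\Delta^{\mathcal B}(S\times H^n)$. Let $\pi^0:H^1\to H^0$ be constant and $\pi^{n+1}:=\widehat{\pi^n}$. The space of *coherent hierarchies* is
$$H:=\{(h^n)_{n\ge0} : h^n\in H^n\text{ and }\pi^n(h^{n+1})=h^n\text{ for all }n\}.$$

A type structure has *description maps* $d_j=(d_j^n)_n:T_j\to H$, where $d_j^0$ is constant and $d_j^{n+1}:=\widehat{d^n_{-j}}\circ m_j$. We say that **coherency suffices** on $(S,\mathcal B)$ if every $h\in H$ equals $d_j(t_j)$ for some type in some type structure. In other words, the type spaces of Guarino's terminal structure are all of $H$.

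**Notation.** For a nonempty $\mathcal C\subseteq\mathcal B$, let $H^n_{\mathcal C}$ and $H_{\mathcal C}$ be the spaces built from $\mathcal C$. Let $\rho^n_{\mathcal C}:H^n\to H^n_{\mathcal C}$ forget the other conditioning events at all levels:
$$\rho^{n+1}_{\mathcal C}(\mu):=\big((\mathrm{Id}_S\times\rho^n_{\mathcal C})_*\mu_B\big)_{B\in\mathcal C}.$$
These maps commute with the maps $\pi^n$ and induce $\rho_{\mathcal C}:H\to H_{\mathcal C}$.

**Remark 3.3.** We use the following standard facts.

(i) The maps $\rho^n_{\mathcal F}$, for $\mathcal F$ finite, generate the $\sigma$-algebra of $H^n$, and this $\sigma$-algebra separates points. This follows by induction, because by Dynkin's lemma evaluations on a generating algebra generate the $\sigma$-algebra on CPSs. The same holds for $H$. Hence every measurable subset of $S\times H^n$ or $S\times H$ is the preimage of a measurable set at some countable $\mathcal C$.

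(ii) For countable $\mathcal C$, the spaces $H^n_{\mathcal C}$ and $H_{\mathcal C}$ are standard Borel. Kolmogorov's theorem gives a unique measurable map
$$\beta_{\mathcal C}:H_{\mathcal C}\to\Delta^{\mathcal C}(S\times H_{\mathcal C})$$
such that $\beta_{\mathcal C}(x)$ has marginal $x^{n+1}$ on $S\times H^n_{\mathcal C}$ for all $n$ (Battigalli and Siniscalchi 1999; De Vito 2023). By uniqueness, these maps are compatible with forgetting events. In the type structure $(H_{\mathcal C},\beta_{\mathcal C})$, each point is its own description.

(iii) If the belief functions of a type structure are restricted to $\mathcal C$, its description maps become $\rho_{\mathcal C}\circ d_j$.

### 3.2 Three Criteria

Call a countable $\mathcal C\subseteq\mathcal B$ *adequate* if $\rho_{\mathcal C}(H)$ is universally measurable and
$$\beta_{\mathcal C}(x)_B\big(S\times\rho_{\mathcal C}(H)\big)=1\qquad\text{for all }x\in\rho_{\mathcal C}(H),\ B\in\mathcal C.$$

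**Lemma 3.4.** If every countable subfamily of $\mathcal B$ is contained in an adequate one, then coherency suffices.

*Proof.* Given $h\in H$, $B\in\mathcal B$, and a measurable $E\subseteq S\times H$, choose an adequate $\mathcal C\ni B$ and a Borel set $E'$ with $E=(\mathrm{Id}_S\times\rho_{\mathcal C})^{-1}(E')$. Put
$$m(h)_B(E):=\beta_{\mathcal C}(\rho_{\mathcal C}h)_B(E').$$
Two such representations can be pulled back to a common adequate family. There they agree on a set of full measure, so $m$ is well defined.

Countable additivity, the chain rule, and measurability in $h$ each involve countably many sets, so they are inherited from a single $\beta_{\mathcal C}$. The marginal of $m(h)$ on $S\times H^n$ is $h^{n+1}$. By induction, each $h$ is its own description in the structure $(H,m)$. ∎

**Lemma 3.5.** For $n\ge2$, let $\lambda_n$ be probabilities on $H^n$ with $\pi^n_*\lambda_{n+1}=\lambda_n$. Suppose that there are countably many conditions of the form $g^n\in E$, each with $\lambda_n(E)=1$, that no $g\in H$ satisfies simultaneously. Then coherency does not suffice.

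*Proof.* The beliefs $h^{n+1}:=\nu^\circ\otimes\lambda_n$ determine an element $h\in H$. Suppose $h=d_j(t_j)$ and fix $B\in\mathcal B$. The marginal of $m_j(t_j)_B$ on $T_{-j}$ has image $\lambda_n$ under $d^n_{-j}$. So the description of almost every opponent's type satisfies all the conditions, a contradiction. ∎

**Notation.** For $\nu_0,\dots,\nu_n\in H^1$, define an element of $H^{n+1}$ by
$$\langle\nu_0\rangle:=\nu_0,\qquad\langle\nu_0,\dots,\nu_n\rangle:=\nu_0\otimes\delta_{\langle\nu_1,\dots,\nu_n\rangle}.$$
This operation is measurable and injective, and $\pi^n$ deletes the last entry.

Let $\Omega:=[0,1)$, let $\xi$ be irrational, and let $V$ contain exactly one point of each orbit of $z\mapsto z+\xi \bmod 1$. Put
$$A_k:=\bigcup_{i\ge k}(V+i\xi)\bmod 1\qquad(k\ge1).\tag{1}$$
These sets decrease and have empty intersection. Every forward orbit eventually stays in $A_k$. Hence, by Poincaré recurrence, each $A_k$ has outer Lebesgue measure one.

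**Lemma 3.6.** Suppose that some $B^*\in\mathcal B$ has at least two points. Suppose also that for each $k\ge1$ there are:

- a measurable set $M_k\subseteq\Omega\times H^1$ whose projection on $\Omega$ is contained in $A_k$;
- a map $z\mapsto\nu^k_z$ from $A_k$ to $H^1$, measurable for the trace of the Lebesgue $\sigma$-algebra, with $(z,\nu^k_z)\in M_k$ for all $z\in A_k$.

Then coherency does not suffice.

*Proof.* Choose distinct $s,s'\in B^*$. Let $\nu^0_z$ be the CPS that conditions $z\delta_s+(1-z)\delta_{s'}$ on the events to which this measure gives positive probability, and agrees with $\nu^\circ$ on the others. It is measurable in $z$, and $(\nu^0_z)_{B^*}(\{s\})=z$.

For $n\geq1$, let $\lambda_{n+1}$ be the law of $\langle\nu^0_z,\dots,\nu^n_z\rangle$ under the trace of Lebesgue measure on $A_n$. These laws are consistent, since all the $A_n$ have outer measure one.

Put $M_{k,1}:=M_k$ and
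$$M_{k,i+1}:=\{(z,\mu)\in\Omega\times H^{i+1}:\mu_{B^*}(S\times(M_{k,i})_z)=1\},$$
where the subscript $z$ denotes a section. By induction these sets are measurable and project into $A_k$. Also, for $z\in A_k$,
$$(z,\langle\nu^0_z,\dots,\nu^k_z\rangle)\in M_{k,k+1}.$$
So the condition $\big(g^1_{B^*}(\{s\}),g^{k+1}\big)\in M_{k,k+1}$ has $\lambda_{k+1}$-probability one. A hierarchy satisfying all these conditions would have $g^1_{B^*}(\{s\})\in\bigcap_kA_k=\varnothing$. Apply Lemma 3.5. ∎

## 4 Cardinality

**Definition 4.1.** Let $\theta$ be the least cardinality of a family of null sets that covers some compact Hausdorff space with a Radon probability measure.

This is the least cardinal at which Martin's axiom fails for measure algebras (Fremlin, Chapter 52 and 533J). One has $\aleph_1\le\theta\le2^{\aleph_0}$, and Martin's axiom implies $\theta=2^{\aleph_0}$. In this section we prove the following theorem.

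**Theorem 4.2.**

1. If $S$ is standard Borel and $|\mathcal B|<\theta$, then coherency suffices.
2. There are a countable $S$ and a family $\mathcal B$ with $|\mathcal B|=\theta$ on which coherency does not suffice.
3. There are a countable $S$ and a $\sigma$-compact family $\mathcal B\subseteq2^S$ on which coherency does not suffice.

In particular, the statement that coherency always suffices with $\aleph_1$ conditioning events is false under the continuum hypothesis, and true under Martin's axiom with $2^{\aleph_0}>\aleph_1$.

### 4.1 Fewer than $\theta$ Events

**Lemma 4.3.** Consider a directed inverse system of fewer than $\theta$ standard Borel spaces, with measurable bonding maps and consistent probabilities. Its inverse limit carries a unique probability with these marginals.

*Proof.* Regard each space as a Borel subset of the Cantor space. The given measures determine consistent finite-dimensional distributions on the product of these Cantor spaces. Hence they determine a Baire probability, which extends to a Radon probability.

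The inverse limit is an intersection of fewer than $\theta$ Baire sets of measure one. If it missed a Baire set of positive measure, then a compact set of positive measure would be covered by fewer than $\theta$ null sets. This is impossible, so the limit has outer Baire measure one, and we take the trace. Uniqueness holds because the cylinders form a generating algebra. ∎

*Proof of Theorem 4.2(1).* Let $L$ be the inverse limit of the spaces $H_{\mathcal F}$, over nonempty finite $\mathcal F\subseteq\mathcal B$. For $x\in L$ and $B\in\mathcal B$, apply Lemma 4.3 to the measures $\beta_{\mathcal F}(x_{\mathcal F})_B$ with $\mathcal F\ni B$. This gives a probability $m(x)_B$ on $S\times L$. The chain rule and measurability in $x$ hold on cylinders, hence on all measurable sets. So $(L,m)$ is a type structure.

By construction and Remark 3.3, its description map satisfies $\rho_{\mathcal F}(d(x))=x_{\mathcal F}$. Given $h\in H$, take $x:=(\rho_{\mathcal F}h)_{\mathcal F}$. The maps $\rho_{\mathcal F}$ separate points, so $d(x)=h$. ∎

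### 4.2 The Counterexample

Call a family $(X_\alpha)_{\alpha\in\Lambda}$ of $\mathbb N$-valued random variables *frustrated* if for every $f\in\mathbb N^\Lambda$ there are $\alpha,\beta$ with
$$P\big(X_\alpha=f(\alpha),\,X_\beta=f(\beta)\big)=0.$$

**Lemma 4.4.** There is a frustrated family of size $\theta$. Moreover, the following family, indexed by $\alpha\in2^{\mathbb N}$, is frustrated: $X_\alpha(\omega)$ is the first position at which a coin-tossing sequence $\omega$ differs from $\alpha$, with $X_\alpha(\alpha):=0$.

*Proof.* Let null sets $N_\zeta$, $\zeta<\theta$, cover a compact Radon probability space. For each $\zeta$, choose disjoint compact sets $K_{\zeta,p}$, $p\in\mathbb N$, which avoid $N_\zeta$ and have total measure one. For nonempty finite $F\subseteq\theta$, let $X_F(\omega)$ be the tuple $(p_\zeta)_{\zeta\in F}$ such that $\omega\in K_{\zeta,p_\zeta}$ for all $\zeta\in F$. Give $X_F$ a fixed value on the null set where it is undefined, and code tuples by integers.

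Suppose that $f$ witnesses that this family is not frustrated. Comparing $X_F$ with $X_{\{\zeta\}}$ shows that the $\zeta$-th entry of $f(F)$ is $f(\{\zeta\})$. So the compact sets $K_{\zeta,f(\{\zeta\})}$ have the finite intersection property. A point common to all of them avoids every $N_\zeta$, a contradiction.

In the second family, $\{X_\alpha=p\}$ is, up to a null set, a cylinder $Z(\alpha,p)$ given by an initial segment of length $p+1$, and $\alpha\notin Z(\alpha,p)$. If the cylinders $Z(\alpha,f(\alpha))$ met pairwise, they would form a chain and have a common point $\alpha^*$. But $\alpha^*\notin Z(\alpha^*,f(\alpha^*))$. ∎

Fix either family, and identify its index set $\Lambda$ with a subset of $2^{\mathbb N}$. Call $(\alpha,\beta,p,q)$ *forbidden* if $P(X_\alpha=p,X_\beta=q)=0$. Then:
$$\text{for all }f_1,f_2\in\mathbb N^\Lambda,\text{ some }(\alpha,\beta,f_1(\alpha),f_2(\beta))\text{ is forbidden.}\tag{2}$$
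Indeed, if $f_1=f_2$ this is the definition. Otherwise take $\alpha=\beta$ with $f_1(\alpha)\ne f_2(\alpha)$.

**The parameter space.** The countable set $S$ consists of $\mathbb N$, two points $l,r$, and, for $i=1,2$, the distinct points
$$v^i_p,\ \bar v^i_p\quad(p\in\mathbb N),\qquad w^i_{n,e}\quad(n\in\mathbb N,\ e\in\{0,1\}).$$
We call the points $w^i_{n,e}$ *tags*.

**The conditioning events.** The family $\mathcal B$ consists of:

- $L_k:=\{k,l\}$ and $R_k:=\{k,r\}$, for $k\in\mathbb N$;
- the *$G$-events*, namely $\{0,w\}$ for each tag $w$, and $\{0,v^i_p,\bar v^i_p\}$ for each $i,p$;
- $D^i_\alpha:=\{v^i_p:p\in\mathbb N\}\cup\{w^i_{n,\alpha(n)}:n\in\mathbb N\}$, for $\alpha\in\Lambda$ and $i=1,2$;
- for each forbidden quadruple,
$$C_{\alpha\beta pq}:=\mathbb N\cup\{l,r\}\cup D^1_\alpha\cup D^2_\beta\cup\{\bar v^1_p,\bar v^2_q\}.$$

The only proper inclusions are those into an event $C_{\alpha\beta pq}$. This event properly contains exactly the following members of $\mathcal B$: all $L_k$ and $R_k$; the events $D^1_\alpha$ and $D^2_\beta$; the $G$-events of its tags; and the $G$-events of $v^1_p$ and $v^2_q$.

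For the first family in Lemma 4.4, $|\mathcal B|=\theta$. For the second, $\mathcal B$ is $\sigma$-compact: the events depend continuously on $\alpha,\beta$, and for fixed $p,q$ the forbidden pairs form a clopen set.

The idea is as follows. Since $L_k\cap R_k\notin\mathcal B$, a player may hold different beliefs about her opponent at the state $k$ given $L_k$ and given $R_k$. If she does, the chain rule forces $k$ to have probability zero given each $C_{\alpha\beta pq}$. We arrange that the difference at $k$ appears only at order $k+2$. So each finite order leaves some states available, while the full hierarchy leaves none.

*Proof of Theorem 4.2(2) and (3).* Choose a CPS $\nu^\bullet\ne\nu^\circ$ on $S$, using a well-ordering that reverses the two points of $L_0$. Let $a\in H$ be the hierarchy given by $\langle\nu^\circ,\nu^\circ,\dots\rangle$. Obtain $b_k\in H$ by replacing the entry with index $k$ by $\nu^\bullet$. Then
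$$b_k^n=a^n\quad(n\le k),\qquad b_k^{k+1}\ne a^{k+1}.$$

For $n\ge1$ and a sample point $\omega$, define points of $S\times H^n$ by
$$c(L_k):=(k,a^n),\qquad c(R_k):=(k,b^n_k),\qquad c(G):=(0,a^n),\qquad c(D^i_\alpha):=(v^i_{X_\alpha(\omega)},a^n),$$
and
$$c(C_{\alpha\beta pq}):=\begin{cases}c(D^1_\alpha)&\text{if }X_\alpha(\omega)\ne p,\\ c(D^2_\beta)&\text{if }X_\alpha(\omega)=p\text{ and }X_\beta(\omega)\ne q,\\ (n,a^n)&\text{otherwise.}\end{cases}$$

This is a selection. In the first two cases, the only proper subevent containing the chosen state is the corresponding $D$-event. In the third case the only such subevents are $L_n$ and $R_n$, and $b_n^n=a^n$. Let $t_n(\omega)\in H^{n+1}$ be the resulting CPS, and let $\lambda_{n+1}$ be the law of the measurable map $t_n$.

For each fixed $B$, the $B$-coordinates of $\pi^{n+1}(t_{n+1}(\omega))$ and $t_n(\omega)$ agree almost surely. They can differ only in the third case, which is null because the quadruple is forbidden. The coordinates generate the $\sigma$-algebra of $H^{n+1}$, so the laws $\lambda_n$ are consistent.

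Choose measurable sets $J_k\subseteq H^{k+1}$ containing $b_k^{k+1}$ but not $a^{k+1}$. The following countably many conditions have probability one:
$$g^1_G=\delta_0\ \text{ for every $G$-event},\qquad g^{k+2}_{R_k}(\{k\}\times J_k)=1=g^{k+2}_{L_k}(\{k\}\times J_k^c)\ \text{ for every }k.$$
Suppose that $g\in H$ satisfies them all, and put $\nu:=g^1$.

Let $C=C_{\alpha\beta pq}$. The chain rule for $R_k\subseteq C$ shows that $\{k\}\times J_k^c$ is $g^{k+2}_C$-null. The chain rule for $L_k\subseteq C$ shows the same for $\{k\}\times J_k$. Hence $\nu_C(\mathbb N)=0$. By Lemma 2.2(a), $\nu_C$ then vanishes on $L_0$, on $R_0$, and on every $G$-event contained in $C$. Thus
$$\nu_C\text{ is carried by }\{v^1_{p'}:p'\ne p\}\cup\{v^2_{q'}:q'\ne q\}.\tag{3}$$

Choose $f_i(\alpha)$ so that $v^i_{f_i(\alpha)}$ is an atom of $\nu_{D^i_\alpha}$. If no point $v^i_p$ is an atom, put $f_i(\alpha):=0$; in that case some tag is an atom. By (2), there is an event $C=C_{\alpha\beta pq}$ with $p=f_1(\alpha)$ and $q=f_2(\beta)$. By (3), both $\nu_{D^1_\alpha}$ and $\nu_{D^2_\beta}$ have an atom that is $\nu_C$-null. Lemma 2.2(a) gives
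$$\nu_C(D^1_\alpha)=\nu_C(D^2_\beta)=0,$$
which contradicts (3). Lemma 3.5 completes the proof. ∎

## 5 Complete Conditional Probability Systems

In this section we show that a closure property can replace the bound on cardinality.

**Theorem 5.1.**

1. If $S$ is standard Borel and $\mathcal B$ is closed under countable unions, then coherency suffices. In particular, it suffices when $\mathcal B$ consists of all nonempty Borel sets.
2. There are a countable $S$ and an algebra on $S$ containing all finite sets such that coherency does not suffice for its nonempty members.

### 5.1 Countable Unions

Fix a countable $\mathcal C\subseteq\mathcal B$ closed under finite unions. Call $\mu\in\Delta^{\mathcal C}(S\times Y)$ *tame* if, for every increasing sequence $(D_i)$ in $\mathcal C$, there is $k$ with
$$\inf_{i\ge k}\mu_{D_i}(D_k)>0.$$
Tameness depends only on the marginal on $S$, and it is a coanalytic property of that marginal.

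If $\mathcal B$ is closed under countable unions, the restriction of every $\mathcal B$-CPS is tame. Indeed, for $D:=\bigcup_iD_i$ choose $k$ with $\mu_D(D_k)>0$. Then $\mu_{D_i}(D_k)\ge\mu_D(D_k)$ for $i\ge k$.

**Lemma 5.2.** For every nonempty measurable space $Y$, there is a measurable map that extends each tame $\mu\in\Delta^{\mathcal C}(S\times Y)$ to some $\widetilde\mu\in\Delta^{\mathcal B}(S\times Y)$.

*Proof.* Fix $y_0\in Y$ and an enumeration of $\mathcal C$. For $B\in\mathcal B$, let
$$I(B):=\{D\in\mathcal C:\mu_D(B)>0\}.$$
This family is closed under finite unions. Indeed, $\mu_{D\cup D'}$ gives positive probability to $D$ or to $D'$, and the chain rule applies. If $I(B)$ is empty, put $\widetilde\mu_B:=\nu^\circ_B\otimes\delta_{y_0}$.

Otherwise, for large $i$, let $D_i$ be the union of those among the first $i$ members of $\mathcal C$ that lie in $I(B)$. Take $k$ from tameness. The measures $\gamma_i:=\mu_{D_i}/\mu_{D_i}(D_k)$, $i\ge k$, have bounded mass and satisfy $\gamma_{i+1}|_{D_i}=\gamma_i$. They increase to a finite measure $\gamma$ with $\gamma(B)>0$. Put $\widetilde\mu_B:=\gamma(\,\cdot\mid B)$.

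For $D\in I(B)$ containing $D_k$, the chain rule gives $\mu_D=\gamma(\,\cdot\mid D)$. Therefore
$$\widetilde\mu_B(E)=\lim_i\mu_{D'_i}(E\mid B)\tag{4}$$
along every increasing sequence $(D_i')$ cofinal in $I(B)$. Formula (4), applied to $(D_i)$, shows that $\widetilde\mu$ is measurable in $\mu$. If $B\in\mathcal C$, then $B\in I(B)$, and (4) gives $\widetilde\mu_B=\mu_B$.

For the chain rule, let $B\subseteq B'$, so that $I(B)\subseteq I(B')$. If $I(B')$ is empty, use the chain rule for $\nu^\circ$. If $\widetilde\mu_{B'}(B)=0$, there is nothing to prove. In the remaining case, the sequence defining $\widetilde\mu_{B'}$ eventually lies in $I(B)$, and is cofinal there. Then (4) gives $\widetilde\mu_B=\widetilde\mu_{B'}(\,\cdot\mid B)$. ∎

*Proof of Theorem 5.1(1).* By Lemma 3.4, it is enough to show that $\mathcal C$ is adequate. Put $G^0:=H^0_{\mathcal C}$ and
$$G^{n+1}:=\{\mu\in H^{n+1}_{\mathcal C}:\mu\text{ is tame and }\mu_D(S\times G^n)=1\text{ for all }D\in\mathcal C\}.$$
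The probabilities that give full measure to a fixed coanalytic set form a coanalytic set (Kechris 1995, 29.26). So each $G^n$ is coanalytic, and so is
$$G:=\{x\in H_{\mathcal C}:x^n\in G^n\text{ for all }n\}.$$
In particular these sets are universally measurable. A universally measurable set containing the range of a measurable map has full measure for every image probability. Induction therefore gives $\rho^n_{\mathcal C}(H^n)\subseteq G^n$, and thus $\rho_{\mathcal C}(H)\subseteq G$.

For $x\in G$, the CPS $\beta_{\mathcal C}(x)$ is tame, and all its measures are carried by $S\times G$. Taking traces makes $G$ a type structure for $\mathcal C$ in which each point is its own description. Lemma 5.2, with $Y=G$, extends it to a type structure for $\mathcal B$. By Remark 3.3(iii), $G\subseteq\rho_{\mathcal C}(H)$. Hence $\rho_{\mathcal C}(H)=G$, and $\mathcal C$ is adequate. ∎

### 5.2 Finite Unions

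*Proof of Theorem 5.1(2).* Identify each $z\in\Omega$ with a binary expansion, and let $z|n$ be its first $n$ digits. Put
$$S:=\{1,2,\dots\}\times2^{<\mathbb N},\qquad Z_k(z):=\{(k,z|n):n\in\mathbb N\}.$$
Take the algebra generated by the finite sets and the branches $Z_k(z)$ with $z\notin A_k$, where $A_k$ is as in (1).

Every member of the algebra differs by a finite set from a finite union of generating branches, or from the complement of such a union. Hence, for $z\in A_k$, every member contained in $Z_k(z)$ is finite. For such $z$, select from $B$ the first point of $B\setminus Z_k(z)$ in a fixed enumeration of $S$. If there is no such point, select the longest point of $B$. This is a selection, and it gives a CPS $\nu^k_z$ that is measurable in $z$.

Let $M_k$ be the measurable set of pairs $(z,\nu)$ such that
$$\nu_{\{(k,z|n),\,(k,z|n+1)\}}=\delta_{(k,z|n+1)}\qquad\text{for all }n.$$
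Then $(z,\nu^k_z)\in M_k$ for $z\in A_k$. If $(z,\nu)\in M_k$ and $z\notin A_k$, then $Z_k(z)$ is a conditioning event. By the chain rule, $\nu_{Z_k(z)}$ gives probability zero to each of its countably many points, which is impossible. Apply Lemma 3.6. ∎

## 6 Conditioning Propositions

Let $\mathsf X$ be a countably infinite set of primitive propositions. A state is the set of propositions true at it, so $S=2^{\mathsf X}$. Following the logical reformulation in Guarino (2017), a conditioning proposition is a nonempty consistent set of literals. We read it as the event that all its literals are true. Thus $\mathcal B$ consists of the *cubes*
$$[a,b]:=\{s:a\subseteq s\subseteq b\},\qquad a\subseteq b\subseteq\mathsf X,$$
other than $S$ itself. In this section we prove the following theorem.

**Theorem 6.1.** For this $S$ and $\mathcal B$:

1. If the reals have a $\Delta^1_2$ well-ordering, then coherency does not suffice.
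2. If every set of reals definable from real and ordinal parameters is Lebesgue measurable, then coherency suffices.

The first hypothesis holds in the constructible universe (Jech 2003, Chapter 25). The second is consistent with ZFC if an inaccessible cardinal is (Solovay 1970). Under that consistency assumption, therefore, ZFC does not decide whether coherency suffices.

### 6.1 Definable Well-Orderings

The following lemma holds in ZFC.

**Lemma 6.2.** For every $\boldsymbol\Pi^1_2$ set $A\subseteq\Omega$, there is a measurable $M\subseteq\Omega\times H^1$ whose projection on $\Omega$ is $A$. Moreover, there is a map $z\mapsto\nu_z$ on $A$, measurable for the trace of the Lebesgue $\sigma$-algebra, with $(z,\nu_z)\in M$.

*Proof.* By the normal form for analytic sets, there are trees $T_z$ on $2\times\mathbb N$, depending on $z$ in a Borel way, such that
$$z\in A\iff\forall u\in2^{\mathbb N}\ \exists w\in\mathbb N^{\mathbb N}\ (u,w)\in[T_z].\tag{5}$$
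Here $[T_z]$ is the set of infinite branches of $T_z$.

Relabel $\mathsf X$ as the disjoint union of $U:=2^{<\mathbb N}$ and $W:=2^{<\mathbb N}\times\mathbb N^{<\mathbb N}$. For a finite or infinite binary sequence $\sigma$, let $U_\sigma\subseteq U$ be the set of its finite initial segments. For $\sigma\in U$, $u\in 2^{\mathbb N}$, and $w\in\mathbb N^{\mathbb N}$, define the states
$$y_\sigma:=U_\sigma\cup(\{\sigma\}\times\mathbb N^{<\mathbb N}),\qquad g(\sigma,u,w):=U_u\cup\{(\sigma,w|n):n\in\mathbb N\}.$$
Call $g(\sigma,u,w)$ *$z$-good* if $(u,w)\in[T_z]$.

*Step 1: if $z\in A$, a cube containing infinitely many $y_\sigma$ contains a $z$-good state.*

By König's lemma, the cube $[a,b]$ contains states $y_{\sigma_i}$, with distinct $\sigma_i$, that converge to $U_u$ for some $u\in2^{\mathbb N}$. Cubes are closed, so $a\subseteq U_u\subseteq b$. Also $\{\sigma_0\}\times\mathbb N^{<\mathbb N}\subseteq b$. Thus $[a,b]$ contains $g(\sigma_0,u,w)$ for every $w$, and (5) supplies a good one.

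*Step 2: the CPS $\nu_z$.*

Enumerate $U$ in order of nondecreasing length. Order the triples $(\sigma,u,w)$ first by $\sigma$, and then lexicographically by $(u(0),w(0),u(1),w(1),\dots)$. For $z\in A$ and a cube $[a,b]$, select:

- the $z$-good state with the least triple, if the cube contains a $z$-good state;
- otherwise, the last $y_\sigma$ in the cube, if it contains any;
- otherwise, the state $a$.

The first choice exists because, for fixed $\sigma$, the eligible pairs $(u,w)$ form a closed set. The second exists by Step 1. A smaller cube containing the selected state falls under the same case and selects the same state. So this is a selection, and it defines a CPS $\nu_z$.

Fix a cube, a string $\sigma$, and finite initial segments of $u$ and $w$. The set of $z$ for which the cube contains a $z$-good state with these data is analytic. Hence the first case, and the choice made in it, are Lebesgue measurable in $z$. The choice in the other cases does not depend on $z$. So $z\mapsto\nu_z$ is measurable.

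*Step 3: the set $M$.*

Consider the following countably many test cubes, with $\sigma,\tau\in U$ and $t\in\mathbb N^{<\mathbb N}$.

| Test cube | Designated state |
|---|---|
| $P_\sigma:=[\varnothing,U_\sigma\cup W]$ | $y_\sigma$ |
| $P:=\{s:(\sigma,\varnothing)\notin s\text{ for all }\sigma\}$ | $\varnothing$ |
| $P_{\sigma,t}:=\{s:(\sigma,t)\in s,\ (\sigma,t^\frown i)\notin s\text{ for all }i\}$ | $\{(\sigma,t)\}$ |
| $P_{\sigma,t,\tau}:=\{s:\tau\in s,\ (\sigma,t)\in s\}$, where $\tau,t$ have equal length and $(\tau,t)\notin T_z$ | $y_\sigma$ if $\tau\in U_\sigma$; otherwise $\{\tau,(\sigma,t)\}$ |

Let $M$ be the set of pairs $(z,\nu)$ such that, given each test cube, $\nu$ is the Dirac measure at the designated state. Only the last row depends on $z$, and it does so in a Borel way. So $M$ is measurable.

No test cube contains a $z$-good state. The cube $P_\sigma$ contains $y_{\sigma'}$ exactly when $\sigma'\in U_\sigma$. The cubes $P$ and $P_{\sigma,t}$ contain no $y_{\sigma'}$. The cube $P_{\sigma,t,\tau}$ contains $y_{\sigma'}$ exactly when $\sigma'=\sigma$ and $\tau\in U_\sigma$. Hence $(z,\nu_z)\in M$ for $z\in A$.

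*Step 4: if $(z,\nu)\in M$, then $z\in A$.*

Fix $u\in2^{\mathbb N}$, and consider the conditioning event
$$B:=\Big[\varnothing,\ \bigcup_{\sigma\in U_u}y_\sigma\Big].$$
For $\sigma\in U_u$, Lemma 2.2(b) gives $\nu_B(P_\sigma\setminus\{y_\sigma\})=0$. Moreover, $y_\sigma$ lies in $P_{\sigma'}\setminus\{y_{\sigma'}\}$ for any longer $\sigma'\in U_u$. So $\nu_B(P_\sigma)=0$ for all $\sigma\in U_u$. It follows that $s\cap U$ is infinite for $\nu_B$-almost every $s$.

Now take $P$, or a test cube $P_{\sigma,t}$ or $P_{\sigma,t,\tau}$ with $\sigma,\tau\in U_u$. Its designated state lies in $B$ and has finite intersection with $U$, so that state is $\nu_B$-null. By Lemma 2.2(b), the whole cube is $\nu_B$-null. We can therefore choose $s\in B$ outside all these cubes, with $s\cap U$ infinite.

Since $s\notin P$, it contains some $(\sigma,\varnothing)$, and $\sigma\in U_u$ because $s\in B$. Since $s$ avoids every $P_{\sigma,t}$, there is $w$ with $(\sigma,w|n)\in s$ for all $n$. For infinitely many $n$ we also have $u|n\in s$. For these $n$, avoidance of the last kind of test cube gives $(u|n,w|n)\in T_z$. Thus $(u,w)\in[T_z]$. As $u$ was arbitrary, $z\in A$ by (5). ∎

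*Proof of Theorem 6.1(1).* In (1), let $V$ consist of the least point of each orbit in the given well-ordering. The orbits are explicitly enumerated, so $V$ and all the $A_k$ are $\boldsymbol\Delta^1_2$. Apply Lemma 6.2 to each $A_k$, and then Lemma 3.6. ∎

### 6.2 Definable Measurability

A nonempty intersection of two members of $\mathcal B$ is again a member. This excludes the mechanism of Section 4.2, as the next proposition shows. It holds for every standard Borel $S$.

**Proposition 6.3.** Suppose that $\mathcal B$ is closed under nonempty pairwise intersections. Suppose also that $\rho^n_{\mathcal C}(H^n)$ is universally measurable for every $n$ and every countable $\mathcal C$. Then coherency suffices.

A finite measure on $Y$ is *perfect* if, for every measurable $f:Y\to\mathbb R$, the range $f(Y)$ contains a Borel set of full image measure. We use two classical results.

- **Marczewski and Ryll-Nardzewski** (see Fremlin, 454C). Consider a finite, nonnegative, finitely additive set function on the algebra generated by the measurable rectangles of a product of two spaces. If both marginals are countably additive and one is perfect, it extends uniquely to a measure on the product $\sigma$-algebra.
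- **Doob** (see Dellacherie and Meyer 1982, V.58). If two finite measures on a standard Borel space depend measurably on a parameter, and one is absolutely continuous with respect to the other, there is a jointly measurable density. Applied to a measure and a sum of two measures, this also gives a jointly measurable Lebesgue decomposition.

*Proof of Proposition 6.3.* First, every finite measure on $H^n$ is perfect. Indeed, a measurable real function on $H^n$ has the form $f\circ\rho^n_{\mathcal C}$, with $f$ Borel and $\mathcal C$ countable. By hypothesis, $\rho^n_{\mathcal C}(H^n)$ contains a Borel set of full image measure. Its image under $f$ is analytic, so it too contains a Borel set of full image measure.

Fix a countable $\mathcal C$ and write $\rho^n:=\rho^n_{\mathcal C}$. Define measurable maps $e^n:H^n\to H^{n+1}$ by letting $e^0$ take the value $\nu^\circ$ and putting $e^{n+1}:=\widehat{e^n}$. Then $\pi^n\circ e^n=\mathrm{Id}$. Consider the measurable sets
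$$K^n:=\{(y,y')\in H^n\times H^{n+1}:\rho^n(y)=\rho^n(\pi^ny')\}.$$
We construct measurable maps $\psi^n:K^n\to H^{n+1}$ such that
$$\pi^n\psi^n(y,y')=y,\qquad\rho^{n+1}\psi^n(y,y')=\rho^{n+1}(y').\tag{6}$$

Let $\psi^0(y,y'):=y'$. Suppose that $\psi^n$ is given, and let $(\mu,\mu')\in K^{n+1}$. Put $Z:=S\times H^n_{\mathcal C}$ and
$$r:=\mathrm{Id}_S\times\rho^n,\qquad r':=\mathrm{Id}_S\times(\rho^n\circ\pi^n).$$
Then $r_*\mu_D=r'_*\mu'_D$ for all $D\in\mathcal C$. List $\mathcal C$ as $D_1,D_2,\dots$, with repetitions if necessary, and put
$$\gamma:=\sum_i2^{-i}\mu'_{D_i},\qquad\bar\gamma:=r'_*\gamma.$$

*Step 1: for $D\in\mathcal C$, we have $\mu'_D=\varphi_D\,\gamma$ for a function $\varphi_D$ of the state alone.*

Let
$$N:=D\setminus\bigcup\{D_i:\mu'_D(D_i)=0\},$$
so that $\mu'_D(N)=1$. If $\mu'_D(D_i)=0$, then $\mu'_{D_i}|_N=0$. Otherwise $D\cap D_i\in\mathcal B$. The restrictions of $\mu'_D$ and $\mu'_{D_i}$ to this event are both multiples of $\mu'_{D\cap D_i}$, and the first multiple is nonzero. So in both cases
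$$\mu'_{D_i}|_N=c_i1_{D_i}\mu'_D\qquad\text{for some }c_i\ge0.$$
Summing gives $\gamma|_N=f\mu'_D$, where $f$ is a Borel function of the state, positive on $D$ and finite $\mu'_D$-almost everywhere. Take $\varphi_D:=1/f$ on $N$ and $\varphi_D:=0$ elsewhere.

*Step 2: an operation on measures.*

For measurable $E\subseteq H^{n+1}$, let $k_E:Z\to[0,1]$ be a density of $r'_*(\gamma|_{S\times E})$ with respect to $\bar\gamma$. Let $\chi$ be a finite measure on $S\times H^n$. Pulling back the Lebesgue decomposition of $r_*\chi$ along $r$ gives
$$\chi=\chi^a+\chi^s,\qquad r_*\chi^a\ll\bar\gamma,\qquad r_*\chi^s\perp\bar\gamma.$$
For measurable $A\subseteq S\times H^n$, put
$$\eta_\chi(A\times E):=\int_Ak_E\circ r\,d\chi^a.$$
This does not depend on the version of $k_E$, and it is countably additive in each argument. Its second marginal is perfect. So it extends to a measure on $S\times H^n\times H^{n+1}$ whose first marginal is $\chi^a$.

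If $E=(\rho^n\circ\pi^n)^{-1}(J)$ for a Borel set $J$, then $k_E=1_{S\times J}$ almost everywhere. Let $J$ range over a countable algebra separating the points of $H^n_{\mathcal C}$. It follows that $\eta_\chi$ is carried by $S\times K^n$. We can thus define a measure on $S\times H^{n+1}$ by
$$\Psi(\chi):=(\mathrm{Id}_S\times\psi^n)_*\eta_\chi+(\mathrm{Id}_S\times e^n)_*\chi^s.$$
By (6), its image under $\mathrm{Id}_S\times\pi^n$ is $\chi$. The construction also gives
$$\Psi(c\,\chi|_B)=c\,\Psi(\chi)|_B\qquad\text{for }c\ge0\text{ and Borel }B\subseteq S.$$

*Step 3: the map $\psi^{n+1}$.*

Put $\psi^{n+1}(\mu,\mu'):=(\Psi(\mu_B))_{B\in\mathcal B}$. The last two properties show that this is a CPS and that the first identity in (6) holds.

By Doob's theorem, the densities and decompositions can be chosen jointly measurable in $(\mu,\mu')$ and the point of $Z$. So $\mu_B^s$ and the values of $\eta_{\mu_B}$ on rectangles are measurable in $(\mu,\mu')$. Dynkin's lemma then shows that $\psi^{n+1}$ is measurable.

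For $D\in\mathcal C$, we have $r_*\mu_D=r'_*\mu'_D=\varphi_D\bar\gamma$ by Step 1. Hence $\mu_D^s=0$. Moreover, for Borel $A\subseteq S$,
$$\eta_{\mu_D}(A\times H^n\times E)=\int_{A\times H^n_{\mathcal C}}k_E\,\varphi_D\,d\bar\gamma=\int_{A\times E}\varphi_D\,d\gamma=\mu'_D(A\times E).$$
So the marginal of $\eta_{\mu_D}$ on $S\times H^{n+1}$ is $\mu'_D$. The second identity in (6) for $\psi^n$ now gives the second identity for $\psi^{n+1}$. This completes the induction.

*Step 4: adequacy.*

Suppose that $x\in H_{\mathcal C}$ and that, for each $n$, $x^n=\rho^n(y^n)$ for some $y^n\in H^n$. Define
$$h^0:=y^0,\qquad h^{n+1}:=\psi^n(h^n,y^{n+1}).$$
By (6) and induction, each pair lies in $K^n$, the sequence $h$ is coherent, and $\rho_{\mathcal C}(h)=x$. Thus
$$\rho_{\mathcal C}(H)=\{x\in H_{\mathcal C}:x^n\in\rho^n(H^n)\text{ for all }n\},$$
which is universally measurable.

For $h\in H$ and $B\in\mathcal C$, the marginal of $\beta_{\mathcal C}(\rho_{\mathcal C}h)_B$ on $S\times H^n_{\mathcal C}$ is an image measure under $\mathrm{Id}_S\times\rho^n$. It is therefore carried by $S\times\rho^n(H^n)$. So $\mathcal C$ is adequate, and Lemma 3.4 applies. ∎

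*Proof of Theorem 6.1(2).* A countable family $\mathcal C$ of cubes is coded by a real. From this real one can define $H^n_{\mathcal C}$, the subset $\rho^n_{\mathcal C}(H^n)$, and a Borel embedding of $H^n_{\mathcal C}$ into the reals by evaluation on a countable generating algebra.

Every nonatomic Borel probability on the reals is carried to Lebesgue measure on $[0,1]$ by a Borel isomorphism, and such an isomorphism is also coded by a real. So the hypothesis implies that every set of reals definable from real parameters is universally measurable. In particular, so is $\rho^n_{\mathcal C}(H^n)$. Proposition 6.3 applies. ∎
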